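# Which Gaussian ambiguity sets are geodesically convex? The exact convexity radius of Bures–Wasserstein space and applications to distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian ascent–descent analyses of Gaussian distributionally robust optimization (DRO) need a geodesically convex ball around the reference covariance on which the transport penalty is strongly convex. We determine exactly how large this ball can be. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of a positive definite reference. In every dimension $n\ge3$, the Bures–Wasserstein ball of radius $r$ is geodesically convex if and only if
$$r^2\le(2\sqrt3-3)(\lambda_1+\lambda_2).$$
The best previous sufficient radius was $\sqrt{\lambda_1}/3$. We also compute the exact strong convexity modulus of the squared distance throughout this range. We then settle the remaining cases: singular references, balls with a variable mean, and $n=2$, where convexity is lost and later regained as the radius grows. On the manifold of covariances of fixed rank $k<n$, the known constant $1/3$ is replaced by the sharp constant $1/\sqrt2$. For penalized Gaussian DRO, these results give the exact concavity threshold over smooth losses and a dimension-free threshold under a fourth moment assumption.

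## 1 Introduction & motivation

Wasserstein DRO protects a model against all data distributions within a given transport distance of a reference. For Gaussian distributions the ambiguity set is a ball in $\mathbb R^n\times\mathtt{SPD}_n$, where the covariance factor carries the Bures–Wasserstein (BW) distance $d$ [4, 13, 15]. Dixit, Upadrashta and Cloninger [6] recently analyzed a Riemannian ascent–descent method for the penalized problem $\min_w\max_{\mu,\Lambda}\mathcal L$, where
$$\mathcal L(\mu,\Lambda;w)=\mathbb E_{z\sim\mathcal N(\mu,\Lambda)}[\ell(w;z)]-\frac1\epsilon\Big(\|\mu-\mu^*\|^2+d^2(\Lambda,\Lambda^*)\Big).\tag{1}$$
They confine the adversary to a product of balls of radius $r$ around $(\mu^*,\Lambda^*)$. Their argument needs this set to be geodesically convex, and it needs the penalty to be strongly convex there. These two requirements limit the size of the distribution shifts that the analysis can cover.

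Neither requirement is automatic. BW balls are convex under linear interpolation of covariances, but the ascent step follows transport geodesics. Along those curves $d^2(\cdot,\Lambda^*)$ can be nonconvex [5, Appendix B.2]. We therefore ask:

> *For which centers and radii is a Gaussian ambiguity set geodesically convex, and exactly how convex is the penalty on it?*

Both parts have closed-form answers. The natural guess for the relevant scale is the injectivity radius $\sqrt{\lambda_1}$, and it is wrong in both directions. For an isotropic reference, convexity fails just before the injectivity radius. For a reference with a single small eigenvalue, it persists for arbitrarily many multiples of that radius.

### 1.1 Our contributions

- Theorem 1 computes the infimum of the smallest Hessian eigenvalue of $\frac12d^2(\cdot,\Lambda^*)$ over a ball. The formula is exact on a range of radii that extends past its change of sign. It depends on $\Lambda^*$ through a single number and does not involve $n$.
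- Theorem 2 lists all geodesically convex BW balls and all geodesically convex Wasserstein balls of Gaussians, for every center and radius. Theorem 3 finds the exact convexity radius under a rank constraint.
- Proposition 4 gives a sharp pointwise criterion in terms of the optimal transport map, which also applies outside the convex ball.
- Theorem 5 gives the exact trade-off between radius and penalty in (1) for smooth losses. Theorem 6 gives strong concavity and an interior maximizer under a fourth moment assumption, with no dependence on the dimension.

**Relation to existing frameworks.** The closest earlier result is due to Luo and García Trillos [10, Theorem 2]. They prove that a ball in the manifold of rank $k$ covariances is geodesically convex if its radius is at most $\sqrt\lambda/3$, where $\lambda$ is the smallest positive eigenvalue of the center. They note that this is within a constant factor of the injectivity radius $\sqrt\lambda$, computed in [11]. We obtain the exact threshold for every rank. At full rank it exceeds theirs by a factor of at least $2.89$, and this factor is unbounded as $\lambda_2/\lambda_1$ grows.

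The Hessian estimates in [6] combine the curvature bounds of [12] with a comparison theorem. Other local estimates, on balls of radius below $\sqrt{\lambda_1}/2$, appear in [1]. Our proof uses no curvature comparison. It starts from the second variation of the distance, which is known in other forms through the derivative of the optimal map [9]. The new step bounds this second variation by a function of two vectors in a Euclidean plane, without loss in the worst case. That the two smallest singular values matter for real matrices is familiar from the conditioning of the polar factor [8].

A different line of work avoids geodesic convexity by using generalized geodesics [2, 3, 5]. Our negative results therefore mark the limits of arguments based on geodesic concavity. They do not say that the inner problem becomes computationally hard.

### 1.2 Notations

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. We write $\mathcal M_k$ for the manifold of positive semidefinite $n\times n$ matrices of rank $k$, so that $\mathcal M_n=\mathtt{SPD}_n$. The operators $\operatorname{grad}$ and $\operatorname{Hess}$ are Riemannian. For $x,y\in\mathbb R^2$ we put $x\wedge y=x_1y_2-x_2y_1$. Eigenvalues are listed in increasing order.

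## 2 Geodesic convexity of Bures–Wasserstein balls

### 2.1 Problem formulation

Call $X,Y\in\mathbb R^{n\times k}$ *aligned* if $X^TY$ is symmetric positive semidefinite. By the polar decomposition, any pair becomes aligned after one member is multiplied on the right by an orthogonal matrix. We use three standard facts [4, 11, 15]; see also [10, Lemmas 1–2].

- **F1.** $d^2(XX^T,YY^T)=\|X\|^2+\|Y\|^2-2\|Y^TX\|_*\le\|X-Y\|^2$, with equality for aligned pairs.
- **F2.** Tangent vectors at $XX^T\in\mathcal M_k$ correspond isometrically to matrices $V\in\mathbb R^{n\times k}$ with $X^TV$ symmetric. The geodesic in direction $V$ is $t\mapsto(X+tV)(X+tV)^T$.
- **F3.** If $X_0,X_1$ have rank $k$ and are aligned, the segment between them projects to a minimizing geodesic of $\mathcal M_k$. If $X_0^TX_1$ is invertible, this is the only minimizing geodesic between its endpoints.

The invertibility in **F3** always holds for $k=n$. Where it holds, the geodesic depends continuously on its endpoints, because the polar factor of an invertible matrix is continuous.

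**Definition 1.** A set is *geodesically convex* if any two of its points are joined by a unique minimizing geodesic of the ambient manifold and this geodesic stays in the set. This is the notion required in [6].

For $n=1$ the geometry is that of a half-line. For $\Lambda^*=0$ the squared distance is $\operatorname{tr}\Lambda$, which is convex along every geodesic. All balls are convex in these two cases, so we assume from now on that $n\ge2$ and $\Lambda^*\neq0$. Let $0\le\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Lambda^*$. For $r>0$ the ambiguity sets are
$$\mathcal B_r=\{\Lambda\in\mathtt{SPD}_n:d(\Lambda,\Lambda^*)\le r\},$$
$$\mathcal W_r=\{(\mu,\Lambda)\in\mathbb R^n\times\mathtt{SPD}_n:\|\mu-\mu^*\|^2+d^2(\Lambda,\Lambda^*)\le r^2\}.$$
Put $\psi=\frac12d^2(\cdot,\Lambda^*)$, and let $\chi(\Lambda)$ be the smallest eigenvalue of $\operatorname{Hess}\psi$ at $\Lambda\in\mathtt{SPD}_n$.

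**Definition 2.** The *scale* $\sigma>0$ and the *critical radius* $r_c$ of $\Lambda^*$ are given by
$$\sigma^2=\min\{\lambda_i+\lambda_j:\ i\ne j,\ \lambda_i+\lambda_j>0\},\qquad r_c=\sqrt{2\sqrt3-3}\;\sigma\approx0.681\,\sigma.$$
For $0\le r<\sigma$, the *modulus* is
$$m(r)=1-\frac{2(1-s)}{s^2},\qquad s=\sqrt{1-r^2/\sigma^2}.$$

Thus $\sigma^2=\lambda_1+\lambda_2$ if $\Lambda^*$ is positive definite, and $\sigma^2$ is the smallest positive eigenvalue if $\Lambda^*$ is singular. The function $m$ decreases strictly from $m(0)=1$. It vanishes at $s=\sqrt3-1$, which corresponds to $r=r_c$.

### 2.2 Technical results for the Hessian of the squared distance

For nonzero vectors $a,b$ that form an acute angle $\theta$ in an inner product space, define
$$\Phi(a,b)=\frac{\|b\|\sin^2\theta}{\|a\|\cos\theta}=\frac{\|a\|^2\|b\|^2-\langle a,b\rangle^2}{\|a\|^2\langle a,b\rangle}.$$

**Lemma 1 (Second variation).** *Let $X,Y\in\mathbb R^{n\times k}$ be aligned, with $\operatorname{rank}X=k$ and $YY^T=\Lambda^*$. Suppose that $k=n$ or that $X^TY$ is invertible. Then $\psi$ is smooth near $XX^T$ in $\mathcal M_k$. For each tangent vector $V$ there is a skew-symmetric $\Omega\in\mathbb R^{k\times k}$, with $u^T\Omega v=0$ for all $u,v\in\ker Y$, such that*
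$$\operatorname{Hess}\psi(V,V)=\|V\|^2-N,\qquad N=\langle V,Y\Omega\rangle=\langle X\Omega,Y\Omega\rangle\ge0,\qquad\langle V,X\Omega\rangle=0.\tag{2}$$
*If $N>0$, then*
$$N\le\Phi(X\Omega,Y\Omega)\,\|V\|^2.\tag{3}$$

**Lemma 2.** *Let $\Omega$ be skew-symmetric with $u^T\Omega v=0$ for all $u,v\in\ker Y$. Let $\tau>0$, and suppose that every nonzero sum of two eigenvalues of $Y^TY$ with distinct indices is at least $\tau^2$. Then for every $X\in\mathbb R^{n\times k}$,*
$$\|X\Omega-Y\Omega\|\le\frac{\|X-Y\|}{\tau}\,\|Y\Omega\|.$$

**Lemma 3 (Planar problem).** *Let $0<\rho<1$ and $s=\sqrt{1-\rho^2}$. If $b\ne0$ and $\|a-b\|\le\rho\|b\|$, then $\langle a,b\rangle>0$ and*
$$\Phi(a,b)\le\frac{2(1-s)}{s^2}.$$
*Equality holds, and $\|a-b\|=\rho\|b\|$, when $\theta$ is acute and*
$$\|a\|^2=\frac{s^3}{2-s}\|b\|^2,\qquad\cos^2\theta=\frac{s}{2-s}.\tag{4}$$

The next lemma realizes such planar configurations by actual covariances.

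**Lemma 4 (Test geodesics).** *Let $\Lambda^*=\operatorname{diag}(y_1^2,\dots,y_n^2)$ with $y_j\ge0$, and let $X=\operatorname{diag}(x_1,\dots,x_n)$ with $x_j>0$. Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$, and assume $y\neq0$. Put $S=e_1e_2^T+e_2e_1^T$ and $\Lambda_t=(I+tS)X^2(I+tS)$. Then $\Lambda_t$ is a minimizing geodesic of speed $\|x\|$ on $[-t_0,t_0]$ for each $t_0<1$, and for $|t|<1$,*
$$d^2(\Lambda_t,\Lambda^*)=(1+t^2)\|x\|^2+\|y\|^2-2\sqrt{\langle x,y\rangle^2+t^2(x\wedge y)^2}+\sum_{j\ge3}(x_j-y_j)^2.\tag{5}$$
*In particular, $\frac{d^2}{dt^2}\big|_{t=0}\psi(\Lambda_t)=\|x\|^2(1-\Phi(x,y))$, so $\chi(X^2)\le1-\Phi(x,y)$.*

Appendix A proves Lemmas 1–4.

### 2.3 Main theorems

**Theorem 1 (Exact modulus).** *The function $\psi$ is smooth on $\mathtt{SPD}_n$, and the following hold.*

1. *For $0<r<\sigma$, we have $m(r)\,\mathrm{Id}\preceq\operatorname{Hess}\psi\preceq\mathrm{Id}$ on $\mathcal B_r$.*
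2. *For $0<r\le\frac{\sqrt5}{3}\sigma\approx0.745\,\sigma$, we have $\inf_{\mathcal B_r}\chi=m(r)$.*
3. *$\inf_{\mathcal B_\sigma}\chi=-\infty$.*

*Consequently, $\operatorname{Hess}\psi\succeq0$ on $\mathcal B_r$ if and only if $r\le r_c$.*

See Appendix B.1 for the proof. The equality in part 2 holds for each individual center.

**Theorem 2 (Convex ambiguity sets).**

1. *For $n\ge3$, the ball $\mathcal B_r$ is geodesically convex if and only if $r\le r_c$.*
2. *For $n\ge2$, the Gaussian Wasserstein ball $\mathcal W_r$ is geodesically convex if and only if $r\le r_c$.*
3. *For $n=2$, the ball $\mathcal B_r$ is geodesically convex if and only if $r\le r_c$ or $r\ge R$. Here*
$$R^2=\max\Big\{\lambda_1+\lambda_2,\ \lambda_1-\lambda_2+\frac{\lambda_2^2}{\lambda_1}\Big\},$$
*with $R=\infty$ when $\lambda_1=0$.*

See Appendix B.2 for the proof.

**Remark 1 (Comparison with the injectivity radius).** For $\Lambda^*\succ0$, we have $r_c\ge\sqrt{\lambda_1}$ exactly when $\lambda_2\ge\frac2{\sqrt3}\lambda_1$. A gap of $16\%$ at the bottom of the spectrum thus makes every ball within the injectivity radius convex. For $\Lambda^*=\lambda I$, convexity ends at $r_c\approx0.963\sqrt\lambda$. If the convexity radius is capped by the injectivity radius, as in the discussion in [10], its exact value is $\min\{r_c,\sqrt{\lambda_1}\}$.

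**Remark 2 (A ridge can destroy convexity).** Suppose $\Lambda^*$ has rank at most $n-2$, as does a sample covariance built from few observations. Its critical radius is about $0.681\sqrt\lambda$, where $\lambda$ is its smallest positive eigenvalue. The critical radius of $\Lambda^*+\eta I$ is about $0.963\sqrt\eta$, which tends to zero with $\eta$.

**Remark 3 (The distance Hessian estimate in [6]).** Theorem 6 of [6] asserts positivity of the Hessian up to radius $(1-\gamma)\sqrt{\lambda_1}$ whenever $(1-\gamma)\sqrt{\lambda_1}<\gamma^2\pi\lambda_1/\sqrt3$. This statement needs a correction. Its hypothesis holds for $\Lambda^*=10^7I_2$ and $\gamma=0.02$. The matrix $10^7\operatorname{diag}(0.78^2,0.05^2)$ lies in the corresponding ball, yet Lemma 4 gives $\chi<-0.05$ there. The cause is the curvature bound, quoted in [6] as $3/(\lambda_1+\lambda_2)^2$, whereas scaling requires the first power in the denominator. Theorem 1 is a valid replacement.

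Under a rank constraint, uniqueness of geodesics fails before the Hessian changes sign.

**Theorem 3 (Fixed rank).** *Let $1\le k<n$, and let $\Lambda^*\in\mathcal M_k$ have smallest positive eigenvalue $\lambda$. The ball $\{\Lambda\in\mathcal M_k:d(\Lambda,\Lambda^*)\le r\}$ is geodesically convex in $\mathcal M_k$ if and only if $r<\sqrt{\lambda/2}$.*

**Proposition 4 (Pointwise criterion).** *Let $\Lambda\in\mathtt{SPD}_n$, and let $T\succeq0$ be the optimal map to the reference, so that $T\Lambda T=\Lambda^*$. If the spectrum of $T$ lies in $[t_-,t_+]\subset[0,\infty)$, then*
$$\chi(\Lambda)\ge1-\big(\sqrt{t_+}-\sqrt{t_-}\big)^2.$$
*For all $0<t_-\le t_+$, some pair $(\Lambda,\Lambda^*)$ attains equality.*

These two results are proved in Appendices B.3 and B.4.

**Remark 4.** If $\alpha I\preceq\Lambda,\Lambda^*\preceq\kappa\alpha I$, the spectrum of $T$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence $\chi(\Lambda)\ge0$ for $\kappa\le(7+3\sqrt5)/2\approx6.85$, although $d(\Lambda,\Lambda^*)$ may be of order $\sqrt{n\alpha}$. The conclusion fails for $\kappa=9$, since $\Phi((1,3),(3,1))=16/15$.

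## 3 Application: penalized DRO over Gaussian measures

Fix the model $w$ and write $\ell(z)=\ell(w;z)$ and $G(\mu,\Lambda)=\mathbb E_{\mathcal N(\mu,\Lambda)}[\ell]$. The search region of [6] is
$$\mathcal K_r=\{\mu:\|\mu-\mu^*\|\le r\}\times\mathcal B_r.$$
It is geodesically convex exactly when $\mathcal B_r$ is.

### 3.1 Assumptions

We treat two classes of losses separately.

- **A1 (Smooth losses).** The loss is nonnegative and $\mathcal C^2$, with $\nabla^2\ell\preceq HI$ for a given $H\ge0$.
- **A2 (Fourth moment).** We have $\Lambda^*\succ0$ and $M:=\big(\mathbb E_{\mathcal N(\mu^*,\Lambda^*)}[\ell^4]\big)^{1/4}<\infty$.

### 3.2 The exact threshold for smooth losses

**Theorem 5.** *Let $0<r\le\frac{\sqrt5}3\sigma$, $\epsilon>0$ and $a\in\mathbb R$. The bound $\operatorname{Hess}\mathcal L\preceq-a\,\mathrm{Id}$ holds on $\mathcal K_r$ for every loss satisfying **A1** if and only if*
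$$a\le\frac{2m(r)}{\epsilon}-H.$$

See Appendix C.1 for the proof.

**Remark 5.** Sinha, Namkoong and Duchi [14] obtain strong concavity in the data variable when $\epsilon H<2$. For $r<r_c$, the geodesic counterpart is exactly $\epsilon H<2m(r)$. Beyond $r_c$ a heavier penalty does not help. At a point where $\chi<0$, the Lagrangian of any fixed loss in **A1** has a positive Hessian eigenvalue for all sufficiently small $\epsilon$.

### 3.3 Hessian estimates under a moment assumption

**Lemma 5.** *If $\ell$ has finite variance $v^2$ under $\mathcal N(\mu,\Lambda)$, then at $(\mu,\Lambda)$,*
$$\|\operatorname{grad}G\|\le\frac{\sqrt2\,v}{\sqrt{\lambda_{\min}(\Lambda)}},\qquad\|\operatorname{Hess}G\|_{op}\le\frac{\sqrt{26}\,v}{\lambda_{\min}(\Lambda)}.$$
*At every $(\mu,\Lambda)$, the Hessian bound is attained by a nonnegative quartic loss.*

**Theorem 6.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Assume **A2** and let $r=(1-\gamma)\sqrt{\lambda_1}$. Then on $\mathcal K_r$,*
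$$\|\operatorname{grad}G\|\le C_\gamma M/\sqrt{\lambda_1},\qquad\|\operatorname{Hess}G\|_{op}\le C_\gamma M/\lambda_1.\tag{6}$$
*Suppose also that $r<r_c$ and $\epsilon\,C_\gamma M<\lambda_1\min\{m(r),1-\gamma\}$. Then $\mathcal K_r$ is compact and geodesically convex, and*
$$-\frac3\epsilon\,\mathrm{Id}\preceq\operatorname{Hess}\mathcal L\preceq-\frac{m(r)}\epsilon\,\mathrm{Id}\quad\text{on }\mathcal K_r.$$
*The Lagrangian has a unique maximizer over $\mathcal K_r$, and this maximizer is an interior point.*

Appendices C.2 and C.3 contain the proofs.

**Remark 6.** The corresponding estimates in [6, Theorems 5, 7 and 8] use a moment of order at least four, and their constants grow polynomially with $n$. Theorem 6 removes this growth. Taking the supremum of $M$ over the set of models, when it is finite, makes the conclusions uniform in $w$.

## 4 Conclusion & future work

A single scale $\sigma$ governs the convexity of Gaussian ambiguity sets. The transport penalty is convex up to radius $\sqrt{2\sqrt3-3}\,\sigma$, and its Hessian ceases to be bounded below at radius $\sigma$. This identifies the radii available to an analysis of (1) that draws geodesic concavity from the penalty.

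Three questions remain. We have not determined $\inf_{\mathcal B_r}\chi$ for $\frac{\sqrt5}3\sigma<r<\sigma$, where it is negative and the configuration (4) may leave the positive quadrant. The exact condition number threshold in Remark 4 lies between $6.85$ and $9$. Finally, Lemma 2 uses the pairing of singular values of real skew-symmetric matrices, so the complex Hermitian case needs a further idea.

## Appendix A Proofs for section 2.2

### A.1 Proof of Lemma 1

Let $P=X^TY$. Under either hypothesis, $\ker P=\ker Y$. Multiplying $X$, $Y$ and $V$ on the right by a common orthogonal matrix, we may assume $P=\operatorname{diag}(p_1,\dots,p_k)$, with $p_i>0$ exactly for $i\le l$. The last $k-l$ columns of $Y$ then vanish. Let $Y_1$ consist of the first $l$ columns, and put $P_1=\operatorname{diag}(p_1,\dots,p_l)$.

For any $X'$ we have $\|Y^TX'\|_*=\operatorname{tr}(Y_1^TX'X'^TY_1)^{1/2}$. At $X'=X$ the matrix under the root is $P_1^2\succ0$. Together with **F1**, this proves smoothness.

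Put $E=Y^TV$, whose rows of index greater than $l$ vanish. At $X'=X+tV$ the matrix under the root has entries
$$p_i^2\delta_{ij}+t(p_jE_{ij}+p_iE_{ji})+t^2(EE^T)_{ij},\qquad i,j\le l.$$
Write its square root as $P_1+tK+t^2K'+O(t^3)$. Squaring and comparing coefficients gives
$$K_{ij}=\frac{p_jE_{ij}+p_iE_{ji}}{p_i+p_j},\qquad2p_iK'_{ii}=\sum_{j\le k}E_{ij}^2-\sum_{j\le l}K_{ij}^2.$$
By **F1** and **F2**, $\operatorname{Hess}\psi(V,V)=\|V\|^2-N$ with $N=2\operatorname{tr}K'$.

In this trace the terms with $j=i$ cancel. A pair $i<j\le l$ contributes
$$\frac{E_{ij}^2}{p_i}+\frac{E_{ji}^2}{p_j}-\frac{(p_jE_{ij}+p_iE_{ji})^2}{p_ip_j(p_i+p_j)}=\frac{(E_{ij}-E_{ji})^2}{p_i+p_j}.$$
A pair $i\le l<j$ contributes $E_{ij}^2/p_i$. This has the same form, because $E_{ji}=p_j=0$. Therefore
$$N=\sum_{i<j,\ p_i+p_j>0}\frac{(E_{ij}-E_{ji})^2}{p_i+p_j}\ge0.$$

Define $\Omega_{ij}=(E_{ij}-E_{ji})/(p_i+p_j)$ if $p_i+p_j>0$, and $\Omega_{ij}=0$ otherwise. This matrix is skew-symmetric and vanishes on $\ker Y\times\ker Y$. Moreover,
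$$\langle V,Y\Omega\rangle=\sum_{i<j}(E_{ij}-E_{ji})\Omega_{ij}=N,\qquad\langle X\Omega,Y\Omega\rangle=\sum_{i<j}(p_i+p_j)\Omega_{ij}^2=N.$$
Also $\langle V,X\Omega\rangle=\langle X^TV,\Omega\rangle=0$, since $X^TV$ is symmetric. This proves (2).

If $N>0$, the angle $\theta$ between $X\Omega$ and $Y\Omega$ is acute. Since $V\perp X\Omega$,
$$N^2=\langle V,Y\Omega\rangle^2\le\|V\|^2\|Y\Omega\|^2\sin^2\theta.$$
Dividing by $N=\|X\Omega\|\|Y\Omega\|\cos\theta$ gives (3). ∎

### A.2 Proof of Lemma 2

Work in an orthonormal eigenbasis of $Y^TY$, with eigenvalues $\alpha_i$. By hypothesis, $\Omega_{ij}=0$ whenever $\alpha_i+\alpha_j=0$. Hence
$$\|Y\Omega\|^2=\sum_{i<j}(\alpha_i+\alpha_j)\Omega_{ij}^2\ge\frac{\tau^2}2\|\Omega\|^2\ge\tau^2\|\Omega\|_{op}^2.$$
The last step holds because the nonzero singular values of a real skew-symmetric matrix occur in pairs. The claim now follows from $\|(X-Y)\Omega\|\le\|X-Y\|\,\|\Omega\|_{op}$. ∎

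### A.3 Proof of Lemma 3

Scale both vectors so that $\|b\|=1$, and put $u=\langle a,b\rangle$. Since $\rho<1$, we have $a\ne0$. The hypothesis reads $0<\|a\|^2\le2u-s^2$, so $u>0$. Then
$$\Phi(a,b)=\frac1u-\frac u{\|a\|^2}\le\frac1u-\frac u{2u-s^2}=\frac{2(1-s)}{s^2}-\frac{\big((2-s)u-s^2\big)^2}{s^2u(2u-s^2)}\le\frac{2(1-s)}{s^2}.$$
Under (4) we have $u=s^2/(2-s)$ and $\|a\|^2=2u-s^2$. Both inequalities are then equalities, and $\|a-b\|=\rho$. ∎

### A.4 Proof of Lemma 4

Put $V=SX$. Then $X^TV$ is symmetric and $\|V\|=\|x\|$. For $t_0<1$,
$$(X-t_0V)^T(X+t_0V)=X(I-t_0^2S^2)X\succ0,$$
so the geodesic is minimizing by **F3**.

Let $Y=\operatorname{diag}(y_1,\dots,y_n)$. The matrix $Y^T(X+tV)$ is diagonal outside the block
$$\begin{pmatrix}x_1y_1&t\,x_2y_1\\t\,x_1y_2&x_2y_2\end{pmatrix},$$
whose determinant is $(1-t^2)x_1x_2y_1y_2\ge0$. A $2\times2$ matrix $A$ satisfies $\|A\|_*^2=\|A\|^2+2|\det A|$. The squared nuclear norm of the block is therefore $\langle x,y\rangle^2+t^2(x\wedge y)^2$, and **F1** gives (5). For the last claim, differentiate twice and use $(x\wedge y)^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$. ∎

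## Appendix B Proofs for section 2.3

Orthogonal conjugation is an isometry. In B.1 and B.2 we may therefore assume $\Lambda^*=\operatorname{diag}(y_1^2,\dots,y_n^2)$ with $y_j\ge0$. We order the coordinates so that $y=(y_1,y_2)$ has $\|y\|=\sigma$ and $y_1\le y_2$. Let $\Sigma\subset(0,\infty)^2$ be the open sector between the first coordinate axis and the ray through $y$. Its opening angle is
$$\theta_0=\arccos(y_1/\sigma)\ge\pi/4.$$

### B.1 Proof of Theorem 1

**Part 1.** Choose aligned square factors $X,Y$ of $\Lambda\in\mathcal B_r$ and $\Lambda^*$, so that $\|X-Y\|\le r$. Lemma 1 gives smoothness and the upper bound. The lower bound is immediate if $N=0$. Otherwise, Lemma 2 with $\tau=\sigma$ gives $\|X\Omega-Y\Omega\|\le(r/\sigma)\|Y\Omega\|$. Then (3) and Lemma 3 give $N\le(1-m(r))\|V\|^2$.

**Part 2.** Let $0<r'<\frac{\sqrt5}3\sigma$. The corresponding value of $s$ lies in $(2/3,1)$, so the angle in (4) lies in $(0,\pi/4)$. Hence there is a point
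$$x\in\Sigma\quad\text{with}\quad\|x-y\|=r'\quad\text{and}\quad\Phi(x,y)=1-m(r').\tag{7}$$
If $r'<r$, choose $x_j>0$ close to $y_j$ for $j\ge3$, so that $X^2\in\mathcal B_r$ for $X=\operatorname{diag}(x_1,\dots,x_n)$. Lemma 4 gives $\chi(X^2)\le m(r')$. Let $r'\uparrow r$ and combine with part 1.

**Part 3.** Let $x\to0$ along a ray in $\Sigma$. Eventually $\|x-y\|<\sigma$, while $\Phi(x,y)\to\infty$. Complete $x$ to a diagonal matrix $X$ with $X^2\in\mathcal B_\sigma$ as above, and apply Lemma 4.

The final assertion follows because $r_c<\frac{\sqrt5}3\sigma$ and the balls are nested. ∎

### B.2 Proof of Theorem 2

**A continuation argument.** We use the following classical observation. Suppose $r<r'$ and $\operatorname{Hess}\psi\succeq0$ on the ball of radius $r'$. Let $c_\tau$, $\tau\in[0,1]$, be a continuous family of geodesic segments with endpoints in the ball of radius $r$, and let $c_0$ be constant. Then $c_1$ lies in the ball of radius $r$.

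Indeed, $F(\tau)=\max_td(c_\tau(t),\Lambda^*)$ is continuous and $F(0)\le r$. If $F(\tau)\le r'$, then $\psi$ is convex along $c_\tau$, which forces $F(\tau)\le r$. So $F$ omits the interval $(r,r']$, and therefore $F(1)\le r$.

**Convexity for $r\le r_c$.** Let $\Lambda^0,\Lambda^1\in\mathcal B_r$. The trace of the square root is concave, so $\psi$ is convex under linear interpolation. Thus $\Lambda^\tau=(1-\tau)\Lambda^0+\tau\Lambda^1$ lies in $\mathcal B_r$. If $r<r_c$, apply the continuation argument with $r'=r_c$ to the geodesics from $\Lambda^0$ to $\Lambda^\tau$.

If $r=r_c$, replace each endpoint $\Lambda^i$ by $(1-\eta)\Lambda^i+\eta\Lambda^*$, with $0<\eta<1$. These matrices are positive definite and lie within distance $\sqrt{1-\eta}\,r_c$ of $\Lambda^*$. Apply the previous case and let $\eta\downarrow0$.

A geodesic with endpoints in $\mathcal W_r$ has an affine mean component. Its covariance component stays in $\mathcal B_r$, where $\operatorname{Hess}\psi\succeq0$. So $\|\mu-\mu^*\|^2+2\psi$ is convex along it, and it stays in $\mathcal W_r$.

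**Nonconvexity in parts 1 and 2.** Let $r>r_c$. Choose $r'$ with $r_c<r'<\min\{r,\frac{\sqrt5}3\sigma\}$, and take $x$ from (7), so that $\Phi(x,y)>1$. Choose the remaining $x_j$ so that the test geodesic of Lemma 4 has $d(\Lambda_0,\Lambda^*)<r$.

The function (5) is even and has negative second derivative at $0$. Hence there are $t_0\in(0,1)$ and $\eta>0$, independent of $x_3,\dots,x_n$, with
$$d^2(\Lambda_{\pm t_0},\Lambda^*)=d^2(\Lambda_0,\Lambda^*)-\eta.$$
For part 1, increase $x_3$ until $d^2(\Lambda_0,\Lambda^*)=r^2+\eta/2$. The endpoints $\Lambda_{\pm t_0}$ then lie in $\mathcal B_r$ and the midpoint does not. For part 2, obtain the same increase by giving the whole curve a suitable constant mean $\mu\ne\mu^*$.

**Part 3.** Let $n=2$, so that $\sigma^2=\lambda_1+\lambda_2$. Consider vectors $a,b$ with $\|b\|=\sigma$ at an acute angle $\theta$, and put $c=\cos^2\theta$. The inequality $\Phi(a,b)>1$ means
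$$0<\|a\|<\sigma(1-c)/\sqrt c.\tag{8}$$
For fixed $\theta$, the quantity $\|a-b\|^2$ is convex in $\|a\|$. At the two ends of the range (8) it equals $\sigma^2$ and $\sigma^2g(c)$, where
$$g(c)=\frac1c-3+3c.$$
The function $g$ is convex and $g(1)=1$. With $c_0=\cos^2\theta_0=\lambda_1/\sigma^2$, substitution gives $R^2=\sigma^2\max\{1,g(c_0)\}$, where $g(0)=\infty$.

First let $r_c<r<R$. By (8), the set $U=\{x\in\Sigma:\Phi(x,y)>1\}$ is connected. On $U$, the distance $\|x-y\|$ takes values arbitrarily close to $r_c$ by (7). It also takes values approaching $R$, by the endpoint computation above. So some $x\in U$ has $\|x-y\|=r$.

For small $t_0$, the test geodesic through this point has both endpoints at distance strictly less than $r$ from $\Lambda^*$. Move $x$ slightly away from $y$. The midpoint leaves $\mathcal B_r$, while the endpoints remain inside by continuity. Hence $\mathcal B_r$ is not convex.

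Now let $r\ge R$, which requires $\lambda_1>0$. Suppose $\chi(\Lambda)<0$, and take aligned factors $X,Y$ of $\Lambda$ and $\Lambda^*$. A nonzero skew-symmetric $2\times2$ matrix is a multiple of an orthogonal matrix. So (3) gives $\Phi(X,Y)=\Phi(X\Omega,Y\Omega)>1$. Moreover,
$$\langle X,Y\rangle=\|Y^TX\|_*\ge\|Y^TX\|\ge\sqrt{\lambda_1}\,\|X\|.$$
The angle between $X$ and $Y$ therefore has $c\in[c_0,1]$, and
$$d^2(\Lambda,\Lambda^*)=\|X-Y\|^2\le\sigma^2\max\{1,g(c)\}\le R^2.$$
Thus $\operatorname{Hess}\psi\succeq0$ outside $\mathcal B_R$.

Suppose a geodesic with endpoints in $\mathcal B_r$ left that ball. On a maximal interval spent outside, $\psi$ would be convex, would equal $r^2/2$ at both ends, and would exceed $r^2/2$ in between. This is impossible, so $\mathcal B_r$ is convex. ∎

### B.3 Proof of Theorem 3

Write $\Lambda^*=YY^T$ with $Y\in\mathbb R^{n\times k}$. Suppose $\|X-Y\|<\sqrt{\lambda/2}$. For every $u\ne0$ we have $\|Xu-Yu\|<\|Yu\|/\sqrt2$. Hence $Xu$ is nonzero and makes an angle less than $\pi/4$ with $Yu$. For two such matrices $X_0,X_1$, it follows that $\langle X_0u,X_1u\rangle>0$ for all $u\neq0$. So $X_0^TX_1$ is invertible. By **F3**, minimizing geodesics between points of the open ball of radius $\sqrt{\lambda/2}$ are unique and vary continuously.

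Taking $X_1=Y$ shows that Lemma 1 applies throughout this open ball. If $N>0$, Lemma 2 with $\tau^2=2\lambda$ gives $\|X\Omega-Y\Omega\|\le\frac12\|Y\Omega\|$. Since $\frac14<2\sqrt3-3$, Lemma 3 and (3) give $N<\|V\|^2$. Hence $\operatorname{Hess}\psi\succeq0$ on the open ball.

Now let $r<r'<\sqrt{\lambda/2}$. Two points of the ball of radius $r$ have factors with $\|X_i-Y\|\le r$. The segment $X_\tau=(1-\tau)X_0+\tau X_1$ obeys the same bound. Apply the continuation argument of B.2 to the geodesics from $X_0X_0^T$ to $X_\tau X_\tau^T$. This proves convexity.

For the converse, choose $Y=[\,y,\ Y'\,]$ with orthogonal columns and $\|y\|^2=\lambda$. Since $k<n$, there is a vector $v$ orthogonal to the range of $Y$ with $\|v\|=\|y\|$. Put
$$X_\pm=\big[\tfrac12(y\pm v),\ Y'\big].$$
Then $\|X_\pm-Y\|^2=\lambda/2$ and $X_+^TX_-=\operatorname{diag}(0,Y'^TY')$. The pair $X_+,X_-$ is aligned, and it remains aligned when the first column of $X_-$ is negated.

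By **F3**, we obtain two minimizing geodesics with the same endpoints. Their midpoints have factors $[\,y/2,\ Y'\,]$ and $[\,v/2,\ Y'\,]$, which give different covariances. Uniqueness therefore fails in every ball of radius $r\ge\sqrt{\lambda/2}$. ∎

### B.4 Proof of Proposition 4

If $XX^T=\Lambda$, then $Y=TX$ is a factor of $\Lambda^*$ aligned with $X$. Put $c=\sqrt{t_-t_+}$ and $\delta=(\sqrt{t_+}-\sqrt{t_-})^2$. For $t\in[t_-,t_+]$,
$$\delta t-(t-c)^2=(t-t_-)(t_+-t)\ge0,$$
so $(T-cI)^2\preceq\delta T$. With $A=X\Omega$, the identities (2) give
$$N^2=\langle V,(T-cI)A\rangle^2\le\delta\|V\|^2\langle A,TA\rangle=\delta\|V\|^2N.$$
Hence $N\le\delta\|V\|^2$.

For equality, use Lemma 4 with $x=(t_+^{1/4},t_-^{1/4})$, $y=(t_-x_1,t_+x_2)$ and $y_j=t_-x_j$ for $j\ge3$. Then $\Phi(x,y)=\delta$. ∎

## Appendix C Proofs for section 3

Gaussians form an exponential family. Hence $G$ is smooth, and may be differentiated under the integral, on any open set of parameters where $\mathbb E|\ell|<\infty$.

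### C.1 Proof of Theorem 5

Under **A1** the loss grows at most quadratically, so $G$ is smooth. Along the geodesic from $(\mu,XX^T)$ in direction $(\nu,V)$,
$$G=\mathbb E\,\ell\big(\mu+X\xi+t(\nu+V\xi)\big),\qquad\xi\sim\mathcal N(0,I).$$
The integrand minus $\frac H2t^2\|\nu+V\xi\|^2$ is concave in $t$. Since $\mathbb E\|\nu+V\xi\|^2=\|\nu\|^2+\|V\|^2$, we get $\operatorname{Hess}G\preceq H\,\mathrm{Id}$. Equality holds for $\ell(z)=\frac H2\|z\|^2$.

The Hessian of the penalty in the same direction is $\frac2\epsilon\big(\|\nu\|^2+\operatorname{Hess}\psi(V,V)\big)$. By Theorem 1 and $m(r)\le1$, its infimum over unit tangent vectors based in $\mathcal K_r$ is exactly $2m(r)/\epsilon$. This proves sufficiency, and the quadratic loss proves necessity. ∎

### C.2 Proof of Lemma 5

By the Cauchy–Schwarz inequality, $\mathbb E|\ell|$ is finite near $(\mu,\Lambda)$. Let $(\nu,V)$ be a unit tangent vector at $(\mu,XX^T)$. Put $u=X^{-1}\nu$ and $B=X^{-1}V$, so that
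$$A:=\|u\|^2+\|B\|^2\le1/\lambda_{\min}(\Lambda).$$
Along the geodesic, $\xi=X^{-1}(z-\mu)$ has law $\mathcal N\big(tu,(I+tB)(I+tB)^T\big)$. Let $f_t$ be the density of this law with respect to $\mathcal N(0,I)$, and put $q_j=\partial_t^jf_t|_{t=0}$. Then $q_j$ is a polynomial of degree at most $2j$, and
$$\frac{d^jG}{dt^j}\Big|_{t=0}=\mathbb E\big[\ell(\mu+X\xi)\,q_j(\xi)\big],\qquad\xi\sim\mathcal N(0,I).\tag{9}$$

Consider the classical transform $\hat f(a)=\mathbb E\big[f(\xi)e^{\langle a,\xi\rangle-\|a\|^2/2}\big]$ (see [7]). It maps the Hermite polynomial of multi-index $\alpha$, whose squared $L^2$ norm is $\alpha!$, to $a^\alpha$. Symmetrizing a tensor does not increase its Frobenius norm. Consequently, if a polynomial $f$ has $\hat f(a)=\sum_j\langle T_j,a^{\otimes j}\rangle$, then $\mathbb Ef=T_0$ and $\mathbb Ef^2\le\sum_jj!\,\|T_j\|^2$.

Here
$$\hat f_t(a)=\exp\Big(t\langle u,a\rangle+t\langle a,Ba\rangle+\tfrac{t^2}2\|B^Ta\|^2\Big),$$
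and so
$$\hat q_1=\langle u,a\rangle+\langle a,Ba\rangle,\qquad\hat q_2=\hat q_1^{\,2}+\|B^Ta\|^2.$$
In particular, $q_1$ and $q_2$ have mean zero. The tensors of $\hat q_2$ in degrees $2$, $3$ and $4$ are $uu^T+BB^T$, $2u\otimes B$ and $B\otimes B$. Therefore
$$\mathbb Eq_1^2\le2A,\qquad\mathbb Eq_2^2\le2A^2+24\|u\|^2\|B\|^2+24\|B\|^4\le26A^2.\tag{10}$$
Centering $\ell$ in (9) and applying the Cauchy–Schwarz inequality gives both bounds.

For sharpness, take $X=\Lambda^{1/2}$, $\nu=0$ and $V=ee^T$, where $e$ is a unit eigenvector for $\lambda_{\min}(\Lambda)$. Then $\hat q_2=(\langle e,a\rangle^4+\langle e,a\rangle^2)/\lambda_{\min}(\Lambda)$, so $\mathbb Eq_2^2=26/\lambda_{\min}(\Lambda)^2$. The loss $q_2(X^{-1}(z-\mu))$, plus a constant that makes it nonnegative, attains equality. ∎

### C.3 Proof of Theorem 6

All unnamed constants below depend only on $\gamma$. Fix $(\mu,\Lambda)\in\mathcal K_r$, and let $\mathbb P=\mathcal N(\mu,\Lambda)$ and $\mathbb P^*=\mathcal N(\mu^*,\Lambda^*)$.

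**Change of measure.** Let $Y=(\Lambda^*)^{1/2}$, and let $X$ be a factor of $\Lambda$ aligned with $Y$. Then $Z=Y^{-1}(X-Y)$ satisfies $\|Z\|\le1-\gamma$. The eigenvalues $1+e_i$ of $Y^{-1}\Lambda Y^{-1}=(I+Z)(I+Z)^T$ therefore obey
$$\gamma^2\le1+e_i\le(2-\gamma)^2,\qquad\sum_ie_i^2=\|Z+Z^T+ZZ^T\|^2\le9.$$
In particular $\lambda_{\min}(\Lambda)\ge\gamma^2\lambda_1$, so $\mathcal K_r$ is compact. Let $b_i$ be the coordinates of $Y^{-1}(\mu-\mu^*)$ in a corresponding orthonormal eigenbasis. Then $\sum_ib_i^2\le1$.

Put $p=2/(2-\gamma)\in(1,2)$ and $\kappa=4/(4-p)$. Then
$$1-(\kappa-1)e_i=\frac{4-p(1+e_i)}{4-p}\ge\frac\gamma2.$$
A Gaussian integral gives
$$\log\mathbb E_{\mathbb P^*}\Big(\frac{d\mathbb P}{d\mathbb P^*}\Big)^{\kappa}=\sum_i\Big[\varphi(e_i)+\frac{\kappa(\kappa-1)b_i^2}{2(1-(\kappa-1)e_i)}\Big],$$
where
$$\varphi(e)=\tfrac{1-\kappa}2\log(1+e)-\tfrac12\log\big(1-(\kappa-1)e\big).$$
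This function is smooth on $[\gamma^2-1,(2-\gamma)^2-1]$, and $\varphi(0)=\varphi'(0)=0$. Hence $\varphi(e)\le Ce^2$ on that interval, and the sum is bounded by a constant. Hölder's inequality with exponents $4/p$ and $\kappa$ now yields
$$\|\ell\|_{L^p(\mathbb P)}\le C'M.$$
The same argument with a smaller $\gamma$ shows that $G$ is smooth on a neighborhood of $\mathcal K_r$.

**Derivative bounds.** The conjugate exponent of $p$ is $p'=2/\gamma$. Gaussian hypercontractivity [7, Chapter 5] states that $\|q\|_{L^{p'}}\le(p'-1)^{j/2}\|q\|_{L^2}$ for polynomials of degree at most $j$, in any dimension. Apply Hölder's inequality to (9), then this estimate, then (10). Since $A\le1/(\gamma^2\lambda_1)$, we obtain (6).

**Concavity and the maximizer.** Assume the additional conditions on $r$ and $\epsilon$. Theorem 2 shows that $\mathcal K_r$ is geodesically convex. By (6), $\|\operatorname{Hess}G\|_{op}\le m(r)/\epsilon\le1/\epsilon$. By Theorem 1, the Hessian of the penalty has spectrum in $[2m(r)/\epsilon,\,2/\epsilon]$. The bounds on $\operatorname{Hess}\mathcal L$ follow.

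Compactness and strong concavity give a unique maximizer. Let $\delta$ be its distance from $(\mu^*,\Lambda^*)$. Comparing the values of $\mathcal L$ at these two points and using (6) gives
$$\frac{\delta^2}\epsilon\le\frac{C_\gamma M}{\sqrt{\lambda_1}}\,\delta.$$
Hence $\delta\le\epsilon C_\gamma M/\sqrt{\lambda_1}<r$, and the maximizer is an interior point. ∎
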